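# Batch ADMM with the Best Data Split and Exact Sub-problems: A Near-Tight Lower Bound for Long Nonconvex Runs in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch ADMM divides the training data into fixed batches and solves local sub-problems on each of them. We ask how much this strategy can gain when both ingredients are perfect. The split may be chosen with full knowledge of the data, and each batch may perform arbitrary computations on its own losses, with no oracle restriction. Consider $N$ nonconvex $L$-smooth losses with initial gap $\Delta$, divided into $B\ge2$ disjoint batches of comparable size. After $V\ge N^{C_0}$ batch visits, where $C_0$ is an absolute constant, the optimal worst-case squared gradient norm is $\sqrt B\,L\Delta/V$, up to a factor $O(\log^{10}V)$. The lower bound uses a dimension $D\le2^{V^2}$ and allows every visit to broadcast $2^{V^3}\ge D^V$ bits. A gradient method already attains this rate on the worst split. In the same regime, an epoch of any cyclic batch ADMM is worth only polylogarithmically many steps of gradient descent.

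## 1 Introduction

Training a deep model means minimizing an average of many nonconvex losses, and the data are usually too large to be processed at once. They are therefore split into batches. An algorithm designer then has two decisions to make: which samples go together, and how much work to do on a batch before moving on. This paper determines the worst-case value of these decisions for long runs in high dimension.

### 1.1 Gradient-based algorithms on split data

With independent sampling, recursive gradient estimators [2], [3] reach a squared gradient norm of order $\sqrt N L\Delta/V$ after $V\ge 2N$ evaluations. Peng, Tang and Jia [4] recently proved this optimal among randomized first-order methods for individually smooth losses.

Fixed data orders are less well understood. Their guarantees are weaker [5], [6], and the lower bounds collected in the survey [7] concern specific algorithms. A separate line of work arranges the data deliberately, by balancing gradients along the order [8] or by forming groups with favourable similarity constants [9].

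### 1.2 ADMM-based algorithms and communication limits

ADMM [10] replaces a gradient step by a local sub-problem. The batch ADMM (BADM) of Wang, Zhou and Li [1] applies this idea to fixed batches, visited cyclically and divided into sub-batches. It linearizes the sub-problems, and its guarantee after $R$ epochs is $O(\delta+1/(BR))$, where $\delta$ is a sampling error determined by the split. A preconditioned variant appears in [11].

One may hope to remove $\delta$ and keep the factor $1/B$ by choosing a better split or by solving the sub-problems exactly. For quadratic losses, a random split and exact local solves do save communication [12].

Existing lower bounds do not decide the nonconvex case. They count oracle calls [4], [13], [14], or restrict the form of the local computation [15], [16]. They also take the allocation of the data as given.

### 1.3 Our contribution

The main result is a communication lower bound that holds for the best split and places no restriction on local computation. All lower bounds below require $V\ge N^{C_0}$, a dimension up to $2^{V^2}$, and messages of at most $2^{V^3}$ bits.

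- For $B\ge2$ fixed, disjoint, balanced batches visited in any order, we prove
$$\|\nabla F(\hat w)\|^2=\Omega\!\left(\frac{\sqrt B\,L\Delta}{V\log^{10}V}\right)$$
with probability at least $9/10$ on a suitable random data set. This matches the known upper bound up to the logarithm.

- Each batch may know its losses completely and minimize its sub-problems globally. The split and the visiting order may be chosen by a designer who knows all the losses.

- For cyclic epochs, and for rounds among parallel workers, gradient descent is optimal up to a polylogarithmic factor, provided no batch or worker holds more than half of the data.

- Freshly sampled batches of size $m$, processed by gradient steps, beat the best fixed batches of that size by a factor $\sqrt m$, up to the logarithm.

### 1.4 Organization

Section 2 describes the model and states the results. Section 3 compares the argument with other lower bounds. Section 4 proves the main theorem, and Section 5 concludes.

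## 2 Batch Methods and Their Complexity

### 2.1 Notation

Let $\mathbb N:=\{1,\dots,N\}$. We write $\|\cdot\|$ for Euclidean and operator norms, $\|e\|_\Gamma^2:=e^\top\Gamma e$, and $t_+:=\max\{t,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.2 Model description

A data set consists of differentiable losses $f_1,\dots,f_N:\mathbb R^D\to\mathbb R$, with average $F:=\frac1N\sum_i f_i$.

**Assumption 2.1.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.2.** $F(0)-\inf F\le\Delta$, and $\sup_{i,w}\|\nabla f_i(w)-\nabla F(w)\|<\infty$.

These imply the two assumptions of [1] for every split.

A *split* $\kappa=(\mathbb N_1,\dots,\mathbb N_B)$ is a partition of $\mathbb N$. Put $\alpha_b:=|\mathbb N_b|/N$. The split is *balanced* if $1/(2B)\le\alpha_b\le2/B$ for all $b$. Let $\mathcal K$ be the set of balanced splits.

### 2.3 The algorithmic class

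A *batch method* with $B$ batches and $V$ visits works as follows. All maps are measurable and may use shared randomness.

1. A designer sees all the losses and announces a *plan*, consisting of a split $\kappa\in\mathcal K$ and $V^2$ bits of advice.
2. At each visit, the plan and the earlier messages select a batch $b$. This batch broadcasts $Q:=2^{V^3}$ bits. The message is an arbitrary function of the plan, the earlier messages and the losses $(f_i)_{i\in\mathbb N_b}$.
3. The output $\hat w$ is a function of the plan and the messages.

The advice can specify a visiting order, tuned hyperparameters, or the index of the best iterate. Some limit on messages is necessary, since otherwise each batch could publish its losses. For $D\le2^{V^2}$, a message has room for at least $D^V$ bits.

The class thus contains finite-precision implementations of BADM. It also contains the version that solves the sub-problems [1, (5b)],
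$$\min_u\ F_{bs}(u)+\langle\pi,u-w\rangle+\tfrac\sigma2\|u-w\|^2,$$
to global optimality and broadcasts the rounded solutions. Here $F_{bs}$ is a sub-batch loss and $\pi$ is a multiplier.

### 2.4 Complexity analysis

We first record the known upper bounds [2], [3] in this model.

**Lemma 2.1.** Suppose Assumptions 2.1 and 2.2 hold, $V\ge2N$ and $D\le2^{V^2}$.

(i) On every balanced split, a batch method achieves $\mathbb E\|\nabla F(\hat w)\|^2=O(\sqrt B\,L\Delta/V)$.

(ii) If $N=Bm$ and each visit may instead load any $m$ samples, the error $O(\sqrt{B/m}\,L\Delta/V)$ is achievable.

*Proof.* Run $E:=\lfloor V/(2B)\rfloor$ loops of $q$ steps $w^{t+1}=w^t-hv^t$, with $h:=1/(2L\sqrt q)$. Start each loop with $v^t=\nabla F(w^t)$, which takes $B$ visits. Inside the loop, use
$$v^t=v^{t-1}+\nabla f(w^t)-\nabla f(w^{t-1}),$$
where $f$ is a fresh random $L$-smooth function with mean $F$. Smoothness gives
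$$F(w^{t+1})\le F(w^t)-\tfrac h2\|\nabla F(w^t)\|^2-\tfrac h4\|v^t\|^2+\tfrac h2\|v^t-\nabla F(w^t)\|^2 .$$
The errors form a martingale within each loop, so
$$\sum_t\mathbb E\|v^t-\nabla F(w^t)\|^2\le qL^2h^2\sum_t\mathbb E\|v^t\|^2=\tfrac14\sum_t\mathbb E\|v^t\|^2.$$
A uniformly chosen iterate therefore has error at most $4L\Delta/(E\sqrt q)$.

For (i), take $q=B$ and let $f$ be the average loss of batch $b$ with probability $\alpha_b$. For (ii), take $q=N$ and load independent samples $m$ at a time. Each loop uses at most $2B$ visits.

Iterates and rounding errors grow by at most a constant factor per step, so $O(VN+\log D)$ bits per coordinate suffice. Partial sums of a full gradient are sent modulo a sufficiently large bound on their total. ∎

The main theorem shows that (i) is essentially optimal over the whole class.

**Theorem 2.1.** There are absolute constants $c,C_0>0$ with the following property. Let $2\le B\le N$, $V\ge N^{C_0}$ and $L,\Delta>0$. Then there is a distribution over data sets, in a dimension $D\le2^{V^2}$ and satisfying Assumptions 2.1 and 2.2, on which every batch method with $B$ batches and $V$ visits has
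$$\mathbb P\left(\|\nabla F(\hat w)\|^2\ge\frac{c\sqrt B\,L\Delta}{V\log^{10}V}\right)\ge\frac9{10}.$$

**Corollary 2.1.** Let $R\ge N^{C_0}$. Suppose a designer who knows the data divides it into any number of disjoint parts, none larger than $N/2$, and supplies $R^2$ bits of advice. Suppose the method then runs either

- $R$ epochs over the parts in a fixed cyclic order, or
- $R$ rounds in which all parts compute in parallel and broadcast,

with at most $2^{R^3}$ bits broadcast per epoch or round. Over dimensions up to $2^{4R^2}$, its worst-case expected error is $\Omega(L\Delta/(R\log^{10}R))$.

*Proof.* Some initial segment of the list of parts holds between $1/4$ and $3/4$ of the data. This segment and its complement form a balanced split with $B=2$. Two visits simulate one epoch or round, and the finer partition fits into the advice. Apply Theorem 2.1 with $V=2R$. ∎

Gradient descent achieves $O(L\Delta/R)$ in both settings. Hence, under these assumptions, no cyclic variant of BADM can drop $\delta$ and keep the rate $1/(BR)$ when $B\gg\log^{10}R$.

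## 3 Comparison with other lower bounds

Oracle lower bounds such as [4], [13], [14] hide a chain of directions inside the losses. In our model, a batch could broadcast all of its share of those directions in one message. Arjevani and Shamir [15] treat many rounds under a structural assumption on the algorithm, and one round without it. Lee et al. [16] allow a random allocation of data, for convex losses and a restricted class of first-order methods. Theorem 2.1 is closer to the best-partition model of communication complexity [17], with the partition also allowed to depend on the input.

One data set must now be hard for all splits. Our data set *learns the split from the point at which it is evaluated*. A stationary point encodes a long computation, and each step averages one vector from every sample. A step completed with only a few batches leaves evidence that the remaining samples can read. Later steps use this evidence to correlate their vectors within the suspected batches, which makes such shortcuts fail.

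Several ingredients come from earlier work.

- Spreading a direction over noisy components is used in [4].
- Tracing which samples were used is the idea behind lower bounds for adaptive data analysis [18], [19]. Private verification keys recall [20].
- The learner is exponential weights [21], and the encoders are random Fourier features [22].
- Depth-robust graphs [23], [24] were used to certify sequential work in [25].
- Lemma 4.5 adapts the density-restoring argument of [26].
- Computations were embedded in gradient landscapes, by a different construction, in [27].

## 4 Proof of Theorem 2.1

### 4.1 Building blocks

**a) Parameters.** Fix a small absolute constant $\eta>0$. Constants hidden in $O(\eta)$ do not depend on $\eta$. The constant $C_0$ is chosen last. Since $N\ge2$, this makes $V$ larger than any fixed polynomial in $N$ and $1/\eta$, which we use without further comment. Put
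$$\lambda:=\log V,\quad \upsilon:=\frac{\eta}{N^2},\quad T:=\left\lceil\frac{N^2}{\eta}\right\rceil,\quad n:=\left\lceil\frac{24V}{BT}\right\rceil,\quad K:=nT.$$
Then $24V/B\le K\le25V/B$. Let $M=2^J$ be the power of two in $[V^2,2V^2)$, and put
$$k_0:=QV+2V+1,\qquad r:=\sqrt{2\log(2k_0)}\le2V^{3/2}.$$

Fix a smooth nondecreasing $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. It satisfies $\theta'^2\le C\theta$, as does every nonnegative function on $\mathbb R$ with bounded second derivative. Let $\phi(t):=1-\theta(t-1)$.

Let $\varrho$ be a smooth radial map that is the identity for $\|z\|\le3$. Its norm is nondecreasing in $\|z\|$ and equals $4$ for $\|z\|\ge5$.

**b) The graph.** By [24, Theorem 3], for all large $K$ there is a directed acyclic graph on $K$ nodes, with in-degree $O(\log K)$, in which any $K/2$ nodes contain a path of at least $K/4$ nodes.

Delete the edges leaving nodes whose out-degree exceeds four times the average. At most $K/4$ nodes are affected. We obtain a graph with in-degrees and out-degrees at most $s:=\lceil C\lambda\rceil$ such that
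$$\text{any } 3K/4 \text{ nodes contain a path of at least } K/4 \text{ nodes.}\tag{1}$$
Number the nodes $1,\dots,K$ in topological order. Divide them into $T$ consecutive *stages* of $n$ nodes.

**c) Encoders.** The next lemma stores a long vector on the unit sphere.

**Lemma 4.1.** There is an absolute $\eta_0>0$ with the following property. For $p\ge1$, $R\ge2$ and $\varsigma\in(0,1)$, there is a smooth map $\Phi$ from $\mathbb R^p$ to a unit sphere of dimension at most $(2pR/\varsigma)^C$, with its first three derivatives bounded by $C$, such that:

(i) $|\langle\Phi(a),\Phi(a')\rangle-e^{-\|a-a'\|^2/2}|\le\varsigma$ whenever $\|a\|,\|a'\|\le R+2$.

(ii) There are a $C^2$ cutoff $\chi$ with values in $[0,1]$ and a $C^2$ decoder $\pi$, defined near the support of $\chi$, with $\|\pi\|\le R+1$. Their first two derivatives are bounded by $C$. If $\|a\|\le R$ and $\|z-\Phi(a)\|\le\eta_0$, then
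$$\chi(z)=1,\qquad\|\pi(z)-a\|\le C\|z-\Phi(a)\|.$$

*Proof.* We may assume that $\varsigma$ is below a small absolute constant. Take independent standard Gaussian vectors $\xi_1,\dots,\xi_k$ and set
$$\Phi(a):=k^{-1/2}\big(\cos\langle\xi_l,a\rangle,\ \sin\langle\xi_l,a\rangle\big)_{l\le k}.$$
The $j$th derivative in a unit direction $u$ has squared norm $k^{-1}\sum_l\langle\xi_l,u\rangle^{2j}$. For $k\ge Cp^6$, Chebyshev's inequality puts the empirical moment tensors of orders $2,4,6$ within $1/2$ of their means in Frobenius norm, with probability at least $3/4$. This gives the derivative bounds and $D\Phi^\top D\Phi\succeq I/2$.

The inner product in (i) equals $k^{-1}\sum_l\cos\langle\xi_l,a-a'\rangle$. Hoeffding's inequality on a net gives (i) for $k$ of the stated size. Fix such a $\Phi$.

Taylor's formula for nearby points, and (i) for the others, give
$$\|\Phi(a)-\Phi(a')\|\ge c\min\{1,\|a-a'\|\}\tag{2}$$
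on the ball of radius $R+2$.

Suppose $\|z-\Phi(a_0)\|<c_1$ for some $\|a_0\|\le R+1/2$, where $c_1$ is a small constant. By (2), every minimizer of $\frac12\|z-\Phi(a)\|^2$ over that ball lies within $Cc_1$ of $a_0$. In this neighbourhood the Hessian is at least $I/4$. The minimizer $\pi(z)$ is therefore unique, and the implicit function theorem bounds its first two derivatives. Inequality (2) also gives the decoding bound.

For $\eta_0$ small compared with $c_1$, take
$$\chi(z):=\phi\big(\|z-\Phi(\pi(z))\|^2/\eta_0^2\big)\,\phi\big(4(\|\pi(z)\|-R)\big),$$
extended by zero. ∎

We assume $\eta\le\eta_0$.

**d) Covariances.** For $\kappa\in\mathcal K$, let $\Gamma_\kappa$ be the $N\times N$ matrix whose $(i,i')$ entry is $B$ if $i$ and $i'$ share a batch, and $0$ otherwise. With $\bar u:=(1/N,\dots,1/N)$, we have
$$\|e\|_{\Gamma_\kappa}^2=B\sum_b\Big(\sum_{i\in\mathbb N_b}e_i\Big)^2\le2N\|e\|^2,\qquad\|\bar u\|_{\Gamma_\kappa}^2\le2.\tag{3}$$
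Let $\mathcal G$ be the convex hull of these matrices.

Sample $j$ owns the indices $(j,0),\dots,(j,N)$ of $\mathcal I:=\mathbb N\times\{0,\dots,N\}$. Index $(j,0)$ will carry its contribution to an average. Index $(j,l)$ will carry its key for detecting the use of sample $l$.

For $\Gamma\in\mathcal G$, define a symmetric matrix $\Sigma(\Gamma)$ on $\mathcal I$ as follows. Start from $2I$ and add $\Gamma$ on the block of indices $(\cdot,0)$. Then put $1/N$ in the entries linking $(j,l)$ and $(l,0)$, for all $j,l\in\mathbb N$. These last entries form a matrix of norm $N^{-1/2}$, so
$$I+\operatorname{diag}(\Gamma,0)\preceq\Sigma(\Gamma)\preceq(2N+3)I.\tag{4}$$
Let $\bar\beta\in\mathbb R^{\mathcal I}$ equal $\bar u$ on the indices $(\cdot,0)$ and zero elsewhere. Then $\|\bar\beta\|^2_{\Sigma(\Gamma)}\le3$.

Fix a smooth $\psi\ge0$ supported in $[-1,1]$ with $\sum_{k\in\mathbb Z}\psi(t-k)^2=1$. For $\nu\in\mathbb Z^{N\times N}$, put
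$$\rho_\nu(\Gamma):=\prod_{i,i'}\psi\big(N\Gamma_{ii'}/\upsilon-\nu_{ii'}\big).$$
Let $\mathcal M$ be the set of $\nu$ for which $\rho_\nu$ is nonzero at some point of $\mathcal G$. Let $\Sigma_\nu$ be the value of $\Sigma$ at one such point. On $\mathcal G$,
$$\sum_{\nu\in\mathcal M}\rho_\nu^2=1,\qquad\rho_\nu(\Gamma)\ne0\ \Rightarrow\ \|\Sigma_\nu-\Sigma(\Gamma)\|\le2\upsilon.\tag{5}$$
The vector $(\rho_\nu)_\nu$ is a tensor product of $N^2$ unit curves, so its first two derivatives are bounded by $N^C$. Also $\log|\mathcal M|\le N^C$.

**e) Random tables.** Put
$$\Lambda:=V^{30}|\mathcal M|,\qquad d_v:=\Lambda^v,\qquad p_v:=\sum_{u\to v}d_u\le2\Lambda^{v-1},$$
where $u\to v$ means that $u$ is a parent of $v$. Let $\Psi_v$ be the map of Lemma 4.1 on $\mathbb R^{p_v}$ with $R=V^3$ and $\varsigma=1/(2k_0)$. If $v$ has no parent, $\Psi_v$ is a constant unit vector.

For each $v$, $\nu\in\mathcal M$ and $\iota\in\mathcal I$, draw centred Gaussian matrices
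$$\mathbf X_{v\nu\iota}=\mathbf U_{v\nu\iota}+\mathbf Z_{v\nu\iota},$$
with $d_v$ rows and one column per coordinate of $\Psi_v$. Consider a fixed matrix entry as a vector indexed by $\iota$. It has covariance $(\Sigma_\nu-I)/d_v$ in $\mathbf U$ and $I/d_v$ in $\mathbf Z$. All these vectors are independent.

Sample $j$ will depend only on the matrices $\mathbf X_{v\nu\iota}$ whose index $\iota$ it owns. The decomposition into $\mathbf U$ and $\mathbf Z$ is used only in the analysis.

Let $X_{v\nu}(a)$ be the matrix with columns $\mathbf X_{v\nu\iota}\Psi_v(a)$, $\iota\in\mathcal I$, and define $Z_{v\nu}(a)$ in the same way. Put $W_{v\nu}(a):=X_{v\nu}(a)\Sigma_\nu^{-1/2}$ and
$$X_v(a,\Gamma):=\sum_\nu\rho_\nu(\Gamma)X_{v\nu}(a),\qquad Z_v(a,\Gamma):=\sum_\nu\rho_\nu(\Gamma)Z_{v\nu}(a).$$

**Lemma 4.2.** With probability at least $0.99$, the following event $\mathcal E$ holds. For all $v$ and $\|a\|\le V^3$, each of the concatenated matrices $Y(a)=[W_{v\nu}(a)]_\nu$ and $Y(a)=[Z_{v\nu}(a)]_\nu$ satisfies $\|Y^\top Y-I\|\le1/V$, and its first two derivatives in $a$ are bounded by $C$.

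*Proof.* In both cases $Y(a)e=G(e\otimes\Psi_v(a))$, where $G$ has independent $\mathcal N(0,1/d_v)$ entries. The matrix deviation inequality [28, Theorem 9.1.1] states that, for a bounded set $\mathcal T$ and a standard Gaussian vector $\xi$,
$$\mathbb E\sup_{u\in\mathcal T}\big|\|Gu\|-\|u\|\big|\le Cd_v^{-1/2}\,\mathbb E\sup_{u\in\mathcal T}|\langle\xi,u\rangle|.$$
Apply it to the vectors $e\otimes D^k\Psi_v(a)[u_1,\dots,u_k]$ with $k\le2$, $\|e\|,\|u_l\|\le1$ and $\|a\|\le V^3$. This parametrization is $C$-Lipschitz. By the Sudakov–Fernique inequality, the right side is at most
$$CV^3\sqrt{(|\mathcal M||\mathcal I|+p_v)/d_v}\le V^{-10}.$$
Markov's inequality and a union bound over the nodes finish the proof. ∎

Let $g_{vi}$ be column $(i,0)$ of $X_v$. Put
$$\bar g_v:=\frac1N\sum_ig_{vi}=X_v\bar\beta,\qquad\sigma(\Gamma):=\sum_\nu\rho_\nu(\Gamma)^2\|\bar\beta\|^2_{\Sigma_\nu}.$$
On $\mathcal E$, (4) and (5) give
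$$\|X_v^\top X_v-\Sigma(\Gamma)\|\le3\upsilon,\qquad\big|\|\bar g_v\|^2-\sigma(\Gamma)\big|\le3/V,\qquad\|\bar g_v\|\le2.\tag{6}$$
Moreover, $g_{vi}$ and its first two derivatives in $a$ are $O(\sqrt B)$, because the diagonal entries of $\Sigma_\nu$ are at most $B+2$.

### 4.2 The data design

**f) Registers.** We use the encoders of Lemma 4.1 on each $\mathbb R^{d_v}$ and on $\mathbb R^N$, with $R=5M^2$ and $\varsigma=1/2$. All are denoted by $(\Phi,\pi,\chi)$. A product containing a vanishing cutoff is read as zero.

Node $v$ has two kinds of registers.

- Its *working registers* are $x_v\in\mathbb R^{d_v}$ and $z_{v,0},\dots,z_{v,2J}$. The latter lie in the encoding space of $\mathbb R^{d_v}$.
- Its *records* are $y_{v1},\dots,y_{vN}$, which lie in the encoding space of $\mathbb R^N$.

The optimization variable $w$ consists of a scalar clock $\tau$, all working registers, and the rescaled records $\sqrt{n/N}\,y_{vj}$. Since $\log\Lambda\le\sqrt V$, its dimension satisfies $\log D=O(K\log\Lambda)=O(V^{3/2})$. Thus $D\le2^{V^2}$.

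The records determine a distribution over splits. Define
$$q_\kappa(y):=\chi(y)\,\theta\big(100\|\pi(y)/N\|^2_{\Gamma_\kappa}\big),\qquad S_t(\kappa):=\frac1{nN}\sum_{v\text{ before stage }t}\ \sum_jq_\kappa(y_{vj}),$$
$$\mu_t(\kappa):=\frac{e^{S_t(\kappa)}}{\sum_{\kappa'\in\mathcal K}e^{S_t(\kappa')}},\qquad\Gamma_t:=\sum_\kappa\mu_t(\kappa)\Gamma_\kappa.$$

For a node $v$ in stage $t$, put
$$\hat x_v:=M^{-2}\pi(z_{v,2J}),\qquad a_v:=M(\hat x_u)_{u\to v},\qquad\chi_v:=\prod_{u\to v}\chi(z_{u,2J}).$$
Then $\|\hat x_v\|\le6$ and $\|a_v\|\le V^3$. We call $a_v$ the *address* of $v$. Unless stated otherwise, $X_v$ is evaluated at $(a_v,\Gamma_t)$. The *reading* of sample $j$ and its truncation are
$$e_{vj}:=N\big((X_v^\top\hat x_v)_{(j,l)}\big)_{l\in\mathbb N}-\bar u,\qquad\tilde e_{vj}:=\phi\big(\|e_{vj}\|^2_{\Gamma_t}/\eta\big)\,e_{vj}.$$
We always have $\|\tilde e_{vj}\|^2_{\Gamma_t}\le2\eta$. On $\mathcal E$ we also have $\|N\tilde e_{vj}\|\le13N^2\le5M^2$.

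Each register has a target, of norm at most $2$ on $\mathcal E$.

| Register | Target |
|---|---|
| $x_v$ | $\chi_v\,\bar g_v$ |
| $z_{v,0}$ | $\Phi(\varrho(x_v))$ |
| $z_{v,k}$, $k\ge1$ | $\chi(z_{v,k-1})\,\Phi(2\pi(z_{v,k-1}))$ |
| $y_{vj}$ | $\chi_v\,\chi(z_{v,2J})\,\Phi(N\tilde e_{vj})$ |

For a register $z$ with target $H$, write $P(z):=\|\varrho(z)-H\|^2$.

**g) Losses.** Arrange the registers into an ordered list of *gates*, stage by stage. Within a stage, take the nodes in order and list $x_v,z_{v,0},\dots,z_{v,2J}$ as separate gates of duration $1$. End the stage with one gate of duration $n$ containing all its records. Every target then depends only on earlier gates.

Let $\ell_k$ be the duration of gate $k$. Put $\tau_k:=\sum_{k'<k}\ell_{k'}$ and $\Theta:=\sum_k\ell_k=K(2J+3)$. The penalty of gate $k$ in sample $i$ is
$$P_{ki}:=\begin{cases}\|\varrho(x_v)\|^2-2\chi_v\langle\varrho(x_v),g_{vi}\rangle+\chi_v^2\,\sigma(\Gamma_t)&\text{for the gate of }x_v,\\ P(z_{v,l})&\text{for the gate of }z_{v,l},\\ \sum_{v\text{ in stage }t}P(y_{vi})&\text{for the record gate of stage }t.\end{cases}$$
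Set
$$\epsilon:=\frac{\eta^3}{3(s+1)(2J+3)},\qquad A(w):=\sum_{z\text{ working}}(\|z\|-2)_+^2+\frac1N\sum_{v,j}(\|y_{vj}\|-2)_+^2 .$$
For $0\le\tau\le2\Theta$, define
$$f_i(w):=\Big[1-\theta\big(\tfrac\tau\Theta-1\big)\Big]\sum_k\theta\Big(\frac{\tau-\tau_k}{\ell_k}\Big)P_{ki}-\epsilon\tau+2\epsilon\Theta\,\theta\big(\tfrac\tau\Theta-1\big)+A(w).\tag{7}$$
Extend $f_i$ periodically in $\tau$. The two ends join smoothly, with value $A$ and slope $-\epsilon$. The clock switches the gates on one at a time, and then releases them all together. As promised, $f_i$ uses only the tables owned by sample $i$.

Let $P_k:=P(z)$ for a working gate with register $z$. For a record gate, let $P_k:=\frac1N\sum_{v,j}P(y_{vj})$, with $v$ ranging over its stage. By (6), on $\mathcal E$,
$$\frac1N\sum_iP_{ki}=P_k+o_k,\qquad|o_k|\le3/V,\qquad0\le P_k\le36\ell_k,\tag{8}$$
where $o_k$ depends only on earlier gates.

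**Lemma 4.3.** On $\mathcal E$, the data set (7) satisfies Assumptions 2.1 and 2.2 with $L_0=O(\sqrt B\lambda^3)$ and $\Delta_0=3\epsilon\Theta=O(K/\lambda)$.

*Proof.* We have $F(0)=0$, and (8) gives $F\ge-2\epsilon\Theta-3\Theta/V\ge-3\epsilon\Theta$. The gradient of $A$ is $C$-Lipschitz. For the remaining terms, we bound the derivatives along a unit direction in $w$.

By (3), the first two derivatives of each $q_\kappa$ are bounded by $C$. Because the records are rescaled, the directional derivatives of $S_t(\kappa)$ satisfy
$$|S_t'|\le\frac{C\sqrt{KN}}{nN}\sqrt{\frac Nn}=\frac{C\sqrt T}{n},\qquad|S_t''|\le\frac C{n^2}.$$
Differentiating the weights $\mu_t$ gives $\|\Gamma_t'\|\le N^C/n$ and $\|\Gamma_t''\|\le N^C/n^2$.

The penalty $P_{ki}$ is a sum of $\ell_k$ elementary terms. Each depends on at most $s+2$ registers and possibly on one matrix $\Gamma_t$. The map $(a_v,\hat x_v,\Gamma_t)\mapsto N\tilde e_{vj}$ has first and second derivatives bounded by $N^C$. For derivatives in the registers, this factor is absorbed by the scalings $M^{-1}$ and $M^{-2}$ with which the decoders enter $a_v$ and $\hat x_v$. A product of at most $s+1$ cutoffs has derivatives $O(s)$.

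It follows that each elementary term, with its first two derivatives in its registers, is $O(\sqrt B\lambda^2)$. Each differentiation in $\Gamma_t$ costs a further factor $N^C$. If $u$ is the part of the direction lying in the term's registers, its second directional derivative is
$$O\big(\sqrt B\lambda^2(\|u\|^2+N^C/n^2)\big).$$
Each register occurs directly in $O(s)$ terms. Only $2K$ terms involve a matrix $\Gamma_t$, and $KN^C/n^2=TN^C/n\le1$. The total is therefore $O(\sqrt B\lambda^3)$.

A derivative in $\tau$ multiplies either $\ell_k$ terms by $O(1/\ell_k)$ or $\Theta$ terms by $O(1/\Theta)$, so the same bound holds. Finally, $f_i-A$ has bounded gradient, which gives the second part of Assumption 2.2. ∎

**Lemma 4.4.** There is an absolute $c_0>0$ such that, on $\mathcal E$,
$$\|\nabla F(w)\|\le c_0\epsilon^2\quad\Longrightarrow\quad\sum_kP_k\le3\epsilon\Theta=\frac{\eta^3K}{s+1}.$$

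*Proof.* We first claim that, for $\|H\|\le2$ and $\vartheta\in[0,1]$,
$$\Big\|\nabla_z\big[\vartheta\|\varrho(z)-H\|^2+(\|z\|-2)_+^2\big]\Big\|\ge\frac\vartheta3\|\varrho(z)-H\|.\tag{9}$$
If $\|z\|\le3$, the inner product of this gradient with $z-H$ is at least $2\vartheta\|z-H\|^2$. If $\|z\|>3$, its radial component is at least $2$, while $\|\varrho(z)-H\|\le6$. This proves (9).

By periodicity, assume $\tau\in[0,2\Theta]$. Suppose first that $\tau\in[\tau_k,\tau_k+\ell_k]$. Let $\vartheta$ and $\vartheta'$ be the values of $\theta$ and $\theta'$ at $(\tau-\tau_k)/\ell_k$, and put $p:=P_k/\ell_k\le36$. Then
$$\partial_\tau F=\vartheta'(p+o_k/\ell_k)-\epsilon.$$
A small gradient forces $\vartheta'p\ge\epsilon/2$, and hence $\vartheta\ge c\epsil^2/p^2$.

Later gates are switched off, so the registers of gate $k$ occur only in $P_k$ and $A$. For a working gate, (9) bounds their gradient below by $\vartheta\sqrt p/3$. For a record gate, their squared gradient is at least
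$$\frac Nn\cdot\frac1{N^2}\sum_{v,j}\frac{\vartheta^2}9P(y_{vj})=\frac{\vartheta^2p}9,$$
which gives the same bound. Thus $\|\nabla F\|\ge c\epsilon^2p^{-3/2}\ge c\epsilon^2/216$. This is impossible when $c_0$ is small.

Hence $\tau\in[\Theta,2\Theta]$, where
$$\partial_\tau F=-\epsilon+\theta'\big(\tfrac\tau\Theta-1\big)\Big[2\epsilon-\frac1\Theta\sum_k(P_k+o_k)\Big].$$
Since $|\partial_\tau F|<\epsilon$, the bracket is positive. Now use $|o_k|\le3/V\le\epsilon$. ∎

### 4.3 What the messages reveal

Fix a plan, with split $\kappa$, and fix the shared randomness. The method is run on the losses (7) for every outcome of the tables. Where it is undefined, a batch sends a default message.

Let $\mathcal X_v$ be an $M^{-2}$-net of the ball of radius $6$ in $\mathbb R^{d_v}$, of size at most $(13M^2)^{d_v}$. Put $\mathcal A_v:=M\prod_{u\to v}\mathcal X_u$. At the output $\hat w$, round $\hat x_v$ to a nearest point $\tilde x_v\in\mathcal X_v$, using a default point if $\chi(z_{v,2J})=0$. Put $\tilde a_v:=M(\tilde x_u)_{u\to v}$ and
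$$\gamma:=\frac{\upsilon}{2\sqrt{(N+1)|\mathcal M|}},\qquad\omega_v:=e^{-\gamma^2d_v/500}.$$
Our choice of $\Lambda$ gives
$$\log(1/\omega_v)\ge V^{28}\Lambda^{v-1},\qquad\log|\mathcal A_v|\le V\Lambda^{v-1}.\tag{10}$$

We will attach to each visit a set of *marks* $(v,a)$ with $a\in\mathcal A_v$. A vector $x\in\mathcal X_v$ is *public at time $t$* in either of two cases:

- $Mx$ is the $v$-component of the address of a mark made during the first $t$ visits;
- $t=V$ and $x=\tilde x_v$.

**Lemma 4.5.** The marks can be defined so that the following holds with probability at least $1-e^{-V^4}$. Suppose $x\in\mathcal X_v$ is public at time $t$, the index $\iota$ is owned by a sample of batch $b$, and
$$|\langle x,\mathbf Z_{v\nu\iota}\Psi_v(a)\rangle|\ge\gamma$$
for some $\nu\in\mathcal M$ and $a\in\mathcal A_v$. Then one of the first $t$ visits is a visit to batch $b$ that makes a mark $(v,a')$ with $\|a'-a\|\le r$.

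*Proof.* Condition on $\mathbf U$ and give every batch its own matrices $\mathbf Z$. The batches now have independent inputs. Each message depends only on the earlier transcript and the speaker's input. The inputs therefore remain independent given the transcript, and a message changes only the conditional law of its speaker's input.

A *test* is an event $\pm\langle x,\mathbf Z_{v\nu\iota}\Psi_v(a)\rangle\ge\gamma$ with $x\in\mathcal X_v$ and $a\in\mathcal A_v$. It belongs to the batch that owns $\iota$. It is *covered* once that batch has made a mark $(v,a')$ with $\|a'-a\|\le r$.

Extend each visit as follows. After sending its message, the batch looks for an uncovered test of its own whose probability, given the transcript, exceeds $\omega_v$. It takes the first such test in a fixed order and announces whether it holds. If it does, the batch makes the mark $(v,a)$. This is repeated until no such test remains. No test is asked twice, so the procedure ends. The original method ignores the announcements.

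Initially every test has probability at most $e^{-\gamma^2d_v/72}\le\omega_v$. By independence, at the end of every visit,
$$\text{every uncovered test at node } v \text{ has conditional probability at most } \omega_v.\tag{11}$$

*There are few marks.* Stop the procedure if a $k_0$th mark is made, and fix a transcript for which this happens. Write its $k_0$ successful tests as $Y_l\ge h_l$, where
$$Y_l=\pm\sqrt{d_v}\,\langle x,\mathbf Z_{v\nu\iota}\Psi_v(a)\rangle,\qquad h_l=\gamma\sqrt{d_v}.$$
Under the prior, the $Y_l$ are jointly Gaussian with variances at most $36$. Two of them are independent unless they use the same matrix. In that case their addresses are more than $r$ apart, and Lemma 4.1(i) bounds their covariance by $36/k_0$ in absolute value.

The covariance matrix thus has norm at most $72$. The probability of the transcript is at most
$$\mathbb P\big(\langle h,Y\rangle\ge\|h\|^2\big)\le e^{-\|h\|^2/144}\le\prod_{\text{marks}}\omega_v^3.\tag{12}$$

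We next bound this probability from below. A message has conditional probability less than $2^{-Q}\omega_1$ with probability at most $\omega_1$. A run of negative answers within one visit follows a nested sequence of events, determined when the run starts. The chance of reaching one with conditional probability less than $\omega_1$ is therefore at most $\omega_1$. There are at most $k_0+V$ runs. Each positive answer has conditional probability greater than $\omega_v$.

Outside an event of probability $(k_0+2V)\omega_1$, a stopped transcript thus has probability at least
$$2^{-QV}\omega_1^{k_0+2V}\prod_{\text{marks}}\omega_v.$$
Comparing with (12) and using $\omega_v\le\omega_1$ gives $\omega_1^{k_0-2V}\ge2^{-QV}$. This is false, since $k_0-2V=QV+1$ and $\omega_1\le1/2$. So the procedure is stopped with probability at most $(k_0+2V)\omega_1$.

*Public vectors pass only covered tests.* Unless the procedure has been stopped, each node has at most $k_0$ public vectors at the end of a visit, and they are determined by the transcript. By (11), the probability that some public vector ever passes an uncovered test is at most
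$$2Vk_0|\mathcal M||\mathcal I|\sum_v|\mathcal A_v|\,\omega_v.$$
By (10), the two failure probabilities sum to less than $e^{-V^4}$. ∎

### 4.4 How the data learn the split

The plan remains fixed, and all registers are now evaluated at the output. For $v$ in stage $t$, let
$$\beta_v:=Z_v(\tilde a_v,\Gamma_t)^\top\tilde x_v\in\mathbb R^{\mathcal I},$$
and let $\beta_{vj}\in\mathbb R^{N+1}$ be the block owned by sample $j$. Node $v$ *uses* batch $b$ if $\|\beta_{vj}\|>\upsilon$ for some $j\in\mathbb N_b$. It is *broad* if it uses more than $B/2$ batches.

**Lemma 4.6.** Outside an event of probability $e^{-V^4}$, the following holds. If $\mathcal E$ occurs and $\|\nabla F(\hat w)\|\le c_0\epsilon^2$, then at least $3K/4$ nodes are broad.

*Proof.* **Step 1: most registers are correct.** Call a register $z$ *wrong* if $P(z)>\eta^2$, and *correct* otherwise. A correct register has $\varrho(z)=z$. By Lemma 4.4, at most $\eta K/(s+1)$ working registers and at most $\eta KN$ records are wrong.

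Call $v$ *intact* if its working registers and those of its parents are all correct. At most $\eta K$ nodes are not intact.

Suppose the working registers of $v$ are correct. Applying Lemma 4.1(ii) successively gives $\chi(z_{v,k})=1$ and
$$\|2^{-k}\pi(z_{v,k})-x_v\|\le C\eta\sum_{l\le k}2^{-l}.$$
This bound also keeps each encoded vector inside the decoding range. Hence an intact node satisfies
$$\chi_v=1,\qquad\|\hat x_v-\bar g_v\|=O(\eta).\tag{13}$$
If in addition $y_{vj}$ is correct, then $\chi(y_{vj})=1$. By (3), for every $\Gamma\in\mathcal G$,
$$\|\pi(y_{vj})/N-\tilde e_{vj}\|_\Gamma=O(\eta).\tag{14}$$

**Step 2: the readings determine which samples were used.** Let $v$ be an intact node in stage $t$. Put $\Sigma:=\Sigma(\Gamma_t)$ and
$$\hat\beta:=\Sigma^{-1}X_v^\top\hat x_v,\qquad u:=(\hat\beta_{(l,0)})_{l\in\mathbb N}.$$

Gaussian regression gives $Z_{v\nu}(a)=X_{v\nu}(a)\Sigma_\nu^{-1}+R_{v\nu}(a)$. The residuals are independent of $\mathbf X$ and of one another, and each entry has variance at most $1/d_v$.

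For a fixed plan, the output is a function of $\mathbf X$. Given $\mathbf X$, each coordinate of $\sum_\nu\rho_\nu R_{v\nu}(a_v)^\top\hat x_v$ is therefore a centred Gaussian with variance at most $36/d_v$. Outside an event of probability $e^{-V^4}$, this vector has norm at most $\upsilon$ at every node where it is defined. This is the exceptional event of the lemma.

Next,
$$\sum_\nu\rho_\nu\Sigma_\nu^{-1}X_{v\nu}^\top\hat x_v-\hat\beta=\Sigma^{-1}\sum_\nu\rho_\nu(\Sigma-\Sigma_\nu)\Sigma_\nu^{-1/2}W_{v\nu}^\top\hat x_v.$$
By (5), Cauchy–Schwarz and Lemma 4.2, its norm is at most $24\upsilon$. Rounding $(a_v,\hat x_v)$ changes $Z_v^\top\hat x_v$ by $O(\sqrt s/M)\le\upsilon$. Hence
$$\|\beta_v-\hat\beta\|\le26\upsilon.\tag{15}$$

We also have
$$\Sigma^{1/2}(\hat\beta-\bar\beta)=\Sigma^{-1/2}X_v^\top(\hat x_v-\bar g_v)+\Sigma^{-1/2}(X_v^\top X_v-\Sigma)\bar\beta.$$
Together with (4), (6) and (13), this gives
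$$\|u-\bar u\|_{\Gamma_t}=O(\eta).\tag{16}$$
Finally, $X_v^\top\hat x_v=\Sigma\hat\beta$. By the definition of $\Sigma$,
$$e_{vj}=u-\bar u+2N\big(\hat\beta_{(j,l)}\big)_{l\in\mathbb N}.\tag{17}$$

**Step 3: a node that is not broad reveals the split.** Suppose $v$ is intact and not broad. At least $B/2$ batches are unused, and they contain at least $N/4$ samples. By (15), each such sample $j$ has a block of $\hat\beta$ with norm at most $27\upsilon$.

In particular, $|u_j|\le27\upsilon$ on the unused batches. Keeping only those batches in (3), we obtain
$$\|u-\bar u\|_{\Gamma_\kappa}\ge\Big(B\sum_{b\text{ unused}}\alpha_b^2\Big)^{1/2}-O(\eta)\ge\frac1{\sqrt8}-O(\eta).$$

For $j$ in an unused batch, (3) and (17) show that $e_{vj}$ is within $O(\eta)$ of $u-\bar u$ in every seminorm $\|\cdot\|_\Gamma$ with $\Gamma\in\mathcal G$. By (16), $\|e_{vj}\|^2_{\Gamma_t}\le\eta$, so $\tilde e_{vj}=e_{vj}$. If $y_{vj}$ is correct, (14) now gives $q_\kappa(y_{vj})=1$.

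Let $K'$ be the number of intact nodes that are not broad. Summing over the records gives
$$S_{T+1}(\kappa)\ge T\Big(\frac{K'}{4K}-\eta\Big).\tag{18}$$

**Step 4: no split can collect a large score.** Let $v$ be any intact node in stage $t$, and let $y_{vj}$ be correct. Since $\theta(x)\le Cx$ for $x\ge0$ and $\|\tilde e_{vj}\|^2_{\Gamma_t}\le2\eta$, (14) gives
$$\sum_{\kappa'}\mu_t(\kappa')\,q_{\kappa'}(y_{vj})\le C\|\pi(y_{vj})/N\|^2_{\Gamma_t}=O(\eta).$$
The remaining records number at most $2\eta KN$, and each contributes at most $1$.

The increments $S_{t+1}-S_t$ lie in $[0,1]$, where $e^x\le1+2x$. Telescoping $\log\sum_{\kappa'}e^{S_t(\kappa')}$ therefore yields
$$S_{T+1}(\kappa)\le\log|\mathcal K|+2\sum_{t=1}^T\mathbb E_{\mu_t}[S_{t+1}-S_t]\le N\log B+O(\eta)T=O(\eta)T.$$
With (18), this gives $K'=O(\eta)K$. For small $\eta$, at least $3K/4$ nodes are broad. ∎

### 4.5 Counting the visits

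Fix the shared randomness. There are at most $B^N2^{V^2}\le e^{V^3}$ plans. With probability at least $0.98$, the event $\mathcal E$ and the conclusions of Lemmas 4.5 and 4.6 hold for all plans simultaneously. In particular, they hold for the plan that the designer chooses after seeing the data.

Suppose that $\|\nabla F(\hat w)\|\le c_0\epsilon^2$ on this event. By Lemma 4.6 and (1), there is a path of at least $K/4$ broad nodes.

Let $v$ be a node of the path. Suppose $x\in\mathcal X_v$ is public at time $t$ and $\|x-\tilde x_v\|\le r/M$. By Lemma 4.2,
$$\|Z_v(\tilde a_v,\Gamma)^\top(x-\tilde x_v)\|\le2r/M\le\upsilon/2,$$
where $\Gamma$ is the matrix of the stage of $v$. So for each batch used by $v$, some sample of that batch has a block of $Z_v(\tilde a_v,\Gamma)^\top x$ with norm greater than $\upsilon/2$.

Since $\sum_\nu\rho_\nu\le\sqrt{|\mathcal M|}$, there are $\nu$ and an index $\iota$ of that sample with
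$$|\langle x,\mathbf Z_{v\nu\iota}\Psi_v(\tilde a_v)\rangle|\ge\gamma.$$
Lemma 4.5 now gives the following.

$(\ast)$ *By time $t$, every batch used by $v$ has made a mark at $v$ within distance $r$ of $\tilde a_v$.*

Let $t_v$ be the first time at which any batch makes such a mark. Taking $x=\tilde x_v$ and $t=V$ in $(\ast)$ shows that $t_v\le V$.

Let $v'$ be the next node of the path. The mark made at time $t_{v'}$ lies within $r$ of $\tilde a_{v'}$, and $v$ is a parent of $v'$. This mark therefore makes public a vector within $r/M$ of $\tilde x_v$. By $(\ast)$, more than $B/2$ different batches are visited during $[t_v,t_{v'}]$. Hence
$$t_{v'}-t_v\ge\lfloor B/2\rfloor\ge B/3.$$
Summing along the path gives
$$V\ge(K/4-1)B/3\ge2V-B/3>V,$$
a contradiction. Thus $\|\nabla F(\hat w)\|>c_0\epsilon^2$ with probability at least $0.98$. This remains true after averaging over the shared randomness.

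Condition the data on $\mathcal E$, so that Lemma 4.3 always applies. The probability stays above $9/10$. Finally, replace each $f_i$ by
$$w\mapsto\frac\Delta{\Delta_0}\,f_i\Big(\sqrt{\tfrac{L\Delta_0}{L_0\Delta}}\;w\Big).$$
The new data set has parameters $L$ and $\Delta$, and squared gradients are multiplied by $L\Delta/(L_0\Delta_0)$. We have $\epsilon\ge c\lambda^{-2}$, $L_0=O(\sqrt B\lambda^3)$ and $\Delta_0=O(V/(B\lambda))$. Therefore
$$\|\nabla F(\hat w)\|^2\ge\frac{c_0^2\epsilon^4L\Delta}{L_0\Delta_0}\ge\frac{c\sqrt B\,L\Delta}{V\log^{10}V}.$$
This proves Theorem 2.1. ∎

## 5 Conclusion

For long nonconvex runs in high dimension, the best fixed balanced split with unlimited local computation has the same worst-case rate, up to logarithms, as the worst split with gradient steps. A faster guarantee for batch ADMM in this regime must use more than smoothness and a finite sampling error, or must change the batches during training.

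The theorem has three main limits. It requires a number of visits polynomial in $N$, its hard instances have exponentially large dimension, and it concerns disjoint batches. We do not determine the rate for unrestricted methods in short runs, in polynomial dimension, or with overlapping batches.

## References

[1] O. Wang, S. Zhou and G. Y. Li, "BADM: Batch ADMM for deep learning," arXiv:2407.01640, 2024.

[2] L. M. Nguyen, J. Liu, K. Scheinberg and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," *ICML*, 2017.

[3] C. Fang, C. J. Li, Z. Lin and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[4] Y. Peng, Z. Tang and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

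[5] A. Koloskova, N. Doikov, S. U. Stich and M. Jaggi, "On convergence of incremental gradient for non-convex smooth functions," *ICML*, 2024.

[6] D. Medyakov, G. Molodtsov, S. Chezhegov, A. Rebrikov and A. Beznosikov, "Variance reduction methods do not need to compute full gradients: Improved efficiency through shuffling," *AISTATS*, 2026.

[7] "Random reshuffling: General analysis and improved rates," arXiv:2612.42798.

[8] Y. Lu, W. Guo and C. De Sa, "GraB: Finding provably better data permutations than random reshuffling," *NeurIPS*, 2022.

[9] I. Sokolov, L. Condat and P. Richtárik, "SILAGE: Memory-efficient, full-gradient-free nonconvex optimization for nested finite sums," arXiv:2606.15832, 2026.

[10] S. Boyd, N. Parikh, E. Chu, B. Peleato and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, 2011.

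[11] S. Zhou et al., "Preconditioned inexact stochastic ADMM for deep model," arXiv:2502.10784, 2025.

[12] O. Shamir, N. Srebro and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," *ICML*, 2014.

[13] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[14] B. Woodworth, "The minimax complexity of distributed optimization," arXiv:2109.00534, 2021.

[15] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[16] J. D. Lee, Q. Lin, T. Ma and T. Yang, "Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity," arXiv:1507.07595, 2015.

[17] E. Kushilevitz and N. Nisan, *Communication Complexity*, Cambridge University Press, 1997.

[18] M. Hardt and J. Ullman, "Preventing false discovery in interactive data analysis is hard," *FOCS*, 2014.

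[19] T. Steinke and J. Ullman, "Interactive fingerprinting codes and the hardness of preventing false discovery," *COLT*, 2015.

[20] T. Rabin and M. Ben-Or, "Verifiable secret sharing and multiparty protocols with honest majority," *STOC*, 1989.

[21] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *J. Comput. Syst. Sci.*, 1997.

[22] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *NeurIPS*, 2007.

[23] P. Erdős, R. L. Graham and E. Szemerédi, "On sparse graphs with dense long paths," *Comput. Math. Appl.*, 1975.

[24] J. Alwen, J. Blocki and K. Pietrzak, "Sustained space complexity," *EUROCRYPT*, 2018.

[25] M. Mahmoody, T. Moran and S. Vadhan, "Publicly verifiable proofs of sequential work," *ITCS*, 2013.

[26] M. Göös, T. Pitassi and T. Watson, "Query-to-communication lifting for BPP," *FOCS*, 2017.

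[27] J. Fearnley, P. W. Goldberg, A. Hollender and R. Savani, "The complexity of gradient descent: CLS = PPAD ∩ PLS," *STOC*, 2021.

[28] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
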